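\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\inn}{\mathrm{in}}

\title{Approximately Equitable Division of a Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the division of indivisible goods that form the vertices of an arbitrary connected graph $G$, where every agent has her own valuation and must receive a connected bundle. Equitability up to one good (EQ1) is always attainable on a path, but not on general graphs. For \emph{every} connected graph and \emph{every} $n$, we determine to within an additive one the best multiplicative approximation of EQ1 that can be guaranteed to at most $n$ agents with monotone subadditive valuations. Let $\sigma$ be the least nonnegative integer such that deleting any set $S$ of fewer than $n$ vertices leaves at most $\sigma|S|+1$ components. We show that the best ratio lies between $\sigma$ and $\sigma+1$, and that the ratio $\sigma+1$ is achieved by an allocation with the highest egalitarian welfare among all connected allocations. When $\sigma=0$, and in particular on $n$-connected graphs, we obtain exact EQ1 for all monotone valuations, which extends the unrooted Gy\H{o}ri--Lov\'asz theorem. Our existence proofs are not efficient. However, if $\sigma$ is taken over vertex sets of all sizes and welfare optimality is dropped, then the ratio $(1+\varepsilon)(\sigma+1)$ can be achieved in polynomial time.
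\end{abstract}

\section{Introduction}

Many resources are useful only in connected pieces. A farmer wants adjacent plots, a maintenance crew wants a territory that it can traverse, and a research group wants neighboring offices. \citet{BCE17} model such problems by placing indivisible goods on the vertices of a graph and requiring each bundle to be connected. The basic question in this model is how much fairness a given graph permits.

We consider this question for \emph{equitability}, which asks that all agents be equally well off, each according to her own valuation. Its standard relaxation for indivisible goods is \emph{equitability up to one good} (EQ1): no agent should be better off than another once some good is removed from her bundle~\citep{FSV19}. \citet{MSVV21} proved that a path always has a connected EQ1 allocation, for any monotone valuations. Moreover, fairness on a path costs nothing in egalitarian welfare, that is, in the utility of the least happy agent. They proposed general graphs as a direction for further work.

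On general graphs, EQ1 can fail badly. When two agents divide a star, one of them gets at most one leaf. More generally, if a few vertices separate the graph into many components, then the owners of these vertices may be forced to take several components each. One would like to know whether such separators are the \emph{only} source of large inequity, and whether the inequity that the graph does not force can be removed without hurting the least happy agent.

We answer both questions in the affirmative. There are two difficulties. First, agents disagree about values, so a piece that is negligible for one agent may make another far too rich. Second, only separators with fewer vertices than there are agents give an obstruction. A graph can therefore be easy to divide among $n$ agents even though each of its spanning trees has a vertex of enormous degree. This rules out fixing a good spanning tree in advance.

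\medskip\noindent\textbf{Our Contributions:}
Let $\sigma_n(G)$ be the least integer $k\ge0$ such that $G-S$ has at most $k|S|+1$ components whenever $|S|<n$. Let $\rho_n(G)\ge1$ be the best ratio to within which EQ1 can be guaranteed on $G$ for at most $n$ agents with monotone subadditive valuations.
\begin{enumerate}
\item \textbf{Nearly tight bounds for every graph}: For every connected graph $G$ and every $n$,
\[
\sigma_n(G)\;\le\;\rho_n(G)\;\le\;\sigma_n(G)+1
\]
(Theorems~\ref{thm:lower} and~\ref{thm:main}). The lower bound needs only identical binary additive valuations. Thus, allowing every agent her own subadditive valuation worsens the best ratio by at most one. The upper bound is achieved by an egalitarian-optimal allocation, and it follows from a structural statement that holds for all monotone valuations.

\item \textbf{Exact results for structured graphs}: Every $n$-connected graph has an egalitarian-optimal EQ1 allocation for $n$ agents with monotone valuations (Theorem~\ref{thm:main}). On a tree of maximum degree $\Delta\ge2$, we have $\rho_n=\Delta-1$ for all $n\ge2$ (Theorem~\ref{thm:trees}).

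\item \textbf{An algorithmic result}: For integer-valued monotone subadditive valuations, a connected allocation with ratio $(1+\varepsilon)(\sigma(G)+1)$ can be computed in polynomial time, where $\sigma(G)=\max_n\sigma_n(G)$ (Theorem~\ref{thm:algo}). This allocation need not be egalitarian-optimal.
\end{enumerate}
The main new tool is a backtracking argument that builds a spanning tree and an allocation together (Lemma~\ref{lem:dichotomy}). It bounds the degree of the tree at no more than one vertex per agent, although these vertices depend on the tree.

\section{Related Work}

Connected equitable division of indivisible items has been studied mainly on paths. \citet{S19} bounded the inequity by the largest value of a single good, \citet{MSVV21} obtained EQ1, and \citet{BLV25} considered non-monotone valuations. The algorithm of \citet{MSVV21} finds an agent whose utility cannot be raised, gives minimal bundles to the others, and leaves her the rest. This idea is our starting point. For a divisible resource spread over the edges of a graph, \citet{BS21} found the worst-case inequity between two agents.

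More is known about \emph{envy-freeness up to one good} (EF1), which coincides with EQ1 when valuations are identical. \citet{BCF22} characterized the graphs that guarantee EF1 for two agents, and \citet{BILS22} determined for each graph how many goods must be removed to eliminate envy between two agents. Graphs with a Hamiltonian path guarantee EF1 for any number of agents~\citep{I23}, and so do certain other graphs when valuations are identical~\citep{BCTZ26}. \citet{IZ21} and \citet{CZ24} identified separators with many components as obstructions to EF1. Our lower bound is a quantitative form of their obstruction, and our upper bound is an approximate converse to it for equitability.

In graph theory, \citet{G76} and \citet{L77} proved that an $n$-connected graph can be partitioned into $n$ connected parts of prescribed sizes. This theorem has been extended to a common additive weight function~\citep{CKL07,CCI18}, and \citet{HJKM26} recently gave a polynomial-time algorithm for it. Approximately balanced connected partitions, again for a common weight function, were studied by \citet{CFI21} and \citet{BCI21}. The ratio between the size of a separator and the number of components that it leaves is the \emph{toughness} of \citet{C73}. \citet{W89} showed that a connected graph has a spanning tree of maximum degree at most $k+2$ if deleting any set $S$ leaves at most $k|S|+2$ components, and \citet{FR94} gave an algorithmic counterpart. Our Lemma~\ref{lem:general} assumes Win's condition only for sets of fewer than $n$ vertices. We know of no earlier result that bounds the attainable equitability ratio from both sides for every graph when there are many agents with different valuations.

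\section{Preliminaries}

Let $\N=\{1,\dots,n\}$ be a set of \emph{agents} and let $G=(V,E)$ be a connected graph whose $m$ vertices are the \emph{goods}. A set of goods is \emph{connected} if it is empty or induces a connected subgraph, and its \emph{components} are the vertex sets of the components of that subgraph. We write $c(G-S)$ for the number of components of $V\setminus S$, and $S-v$ for $S\setminus\{v\}$. An \emph{allocation} $A=(A_1,\dots,A_n)$ is a partition of $V$ into connected \emph{bundles}. Thus, all our allocations are connected and complete. Agent $i$ \emph{owns} the goods in $A_i$.

Agent $i$ has a \emph{valuation} $u_i:2^V\to\mathbb{R}_{\ge0}$ with $u_i(\emptyset)=0$. All valuations are \emph{monotone}, that is, $u_i(S)\le u_i(S')$ for $S\subseteq S'$. A valuation is \emph{subadditive} if $u_i(S\cup S')\le u_i(S)+u_i(S')$ for all $S,S'$. It is \emph{binary additive} if it counts the goods from some fixed set.

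\medskip\noindent\textbf{Fairness notions:}
Following \citet{MSVV21}, for $\alpha\in(0,1]$ we call an allocation $A$ \emph{$\alpha$-EQ1} if for all agents $i,j$ with $A_j\neq\emptyset$ there is a good $v\in A_j$ such that
\[
u_i(A_i)\ge\alpha\cdot u_j(A_j-v).
\]
We call $1/\alpha$ the \emph{ratio}. The case $\alpha=1$ is EQ1. The set $A_j-v$ is not required to be connected.

\medskip\noindent\textbf{Efficiency notion:}
The \emph{egalitarian welfare} of $A$ is $\min_i u_i(A_i)$. An allocation that maximizes it is \emph{egalitarian-optimal}.

\medskip\noindent\textbf{Graph parameters:}
We let $\rho_n(G)$ be the infimum of all $\rho\ge1$ such that every instance on $G$ with at most $n$ agents and subadditive valuations has a $(1/\rho)$-EQ1 allocation. We let $\sigma_n(G)$ be the least integer $k\ge0$ such that
\[
c(G-S)\le k|S|+1\qquad\text{for all }S\subseteq V\text{ with }|S|<n.
\]
This number is nondecreasing in $n$, and we put $\sigma(G)=\max_n\sigma_n(G)$. Every $n$-connected graph has $\sigma_n(G)=0$. The dependence on $n$ can be abrupt. For the complete bipartite graph $K_{s,t}$ with $t>s$, we have $\sigma_n=0$ if $n\le s$, and $\sigma_n=\lceil (t-1)/s\rceil$ otherwise.

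\section{Impossibility Results for Approximate EQ1 Allocations}

We first quantify the inequity that a separator causes.

\begin{theorem}\label{thm:lower}
If $\sigma_n(G)\ge1$, then some instance on $G$ with at most $n$ agents and identical binary additive valuations has no $\alpha$-EQ1 allocation for any $\alpha>1/\sigma_n(G)$.
\end{theorem}

\begin{proof}
Let $k=\sigma_n(G)$. By the minimality of $k$, there is a set $S$ of size $s$, with $1\le s<n$, such that $c:=c(G-S)$ satisfies $(c-1)/s>k-1$. Mark every vertex of $S$ and one vertex in each component of $G-S$. Take $s+1$ agents, each of whom values a set by its number of marked vertices.

Consider any allocation, and let $t$ be the number of agents who own no vertex of $S$. Then $1\le t\le s$. Each of these agents stays within one component of $G-S$ and has utility at most $1$. The average utility of the other agents is therefore at least
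\[
\frac{s+c-t}{s+1-t}=1+\frac{c-1}{s+1-t}\ge1+\frac{c-1}{s}>k.
\]
One of them has utility at least $k+1$, and she retains at least $k$ when any good is removed.
\end{proof}

\begin{remark}\label{rem:net}
The ratio $\rho_n(G)$ can be arbitrarily close to $\sigma_n(G)+1$ with $\sigma_n(G)=1$. Take three disjoint paths with $\ell\ge2$ vertices each, and join one end of each path into a triangle. Every neighborhood is covered by two cliques, so each vertex deletion adds at most one component. Hence $\sigma_n=1$ for $n\ge2$. If two agents value every good at $1$, then one of them owns at most one vertex of the triangle, and therefore at most $\ell$ goods. Thus $\rho_n\ge(2\ell-1)/\ell$.
\end{remark}

\begin{remark}
Two features of our model are needed for a finite ratio, already when two agents divide the star $K_{1,3}$. The first is subadditivity: the valuation $u(S)=|S|^t$ forces the ratio $2^t$. The second is that the removed good may disconnect its bundle: otherwise, value $M$ at the center and value $1$ at each leaf force a ratio above $M$.
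\end{remark}

\section{Existence Results for Egalitarian-Optimal Allocations}

Our main result nearly matches Theorem~\ref{thm:lower}, even though the agents may have different valuations and egalitarian optimality is required.

\begin{theorem}\label{thm:main}
Consider $n$ agents with monotone valuations on a connected graph $G$, and let $\theta$ be the optimal egalitarian welfare. There is an egalitarian-optimal allocation $A$ in which every nonempty bundle $A_i$ contains a good $v_i$ such that $A_i-v_i$ is a union of at most $\sigma_n(G)+1$ sets, each worth at most $\theta$ to agent $i$. In particular:
\begin{enumerate}
\item[(a)] If the valuations are subadditive, then $A$ is $\frac{1}{\sigma_n(G)+1}$-EQ1.
\item[(b)] If $\sigma_n(G)=0$, then $A$ is EQ1. In this case, the sets $A_i-v_i$ can be taken to be connected.
\end{enumerate}
\end{theorem}

Together with Theorem~\ref{thm:lower}, this gives the promised bounds.

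\begin{corollary}\label{cor:main}
For every connected graph $G$ and every $n$, we have $\sigma_n(G)\le\rho_n(G)\le\sigma_n(G)+1$.
\end{corollary}

\subsection{From Valuations to Thresholds}\label{sec:thresholds}

A \emph{threshold system} gives each agent $i$ a family $\F_i$ of nonempty subsets of $V$ that is closed under taking supersets. The sets in $\F_i$ are \emph{large} for $i$, and all other sets are \emph{small} for $i$. An allocation is \emph{feasible} if every bundle is large for its owner.

In the next two lemmas, and in Sections~\ref{sec:grow}--\ref{sec:connected}, we fix a threshold system that has a feasible allocation, and we fix an agent $z$. Her role is to absorb whatever the others do not need.

\begin{lemma}\label{lem:general}
Let $k\ge0$ be an integer, and suppose that $c(G-S)\le k|S|+2$ whenever $|S|<n$. Then there is a feasible allocation $A$ such that, for every agent $i\ne z$, either
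\begin{enumerate}
\item[(i)] for some $p\in A_i$, the set $A_i-p$ has at most $k+1$ components, all small for $i$, or
\item[(ii)] $A_i$ is the union of two sets that are small for $i$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:connected}
If $\sigma_n(G)=0$, then there is a feasible allocation $A$ in which every agent $i\neq z$ owns a good $g$ such that $A_i-g$ is connected and small for $i$.
\end{lemma}

\begin{proof}[Proof (of Theorem~\ref{thm:main})]
If $m<n$, then $\theta=0$, and we give each good to a different agent. Suppose that $m\ge n$. Allocations with nonempty bundles exist, and one of them is egalitarian-optimal, since an empty bundle means zero welfare. Among the egalitarian-optimal allocations with nonempty bundles, choose one for which the set $Z$ of agents with utility exactly $\theta$ is smallest. Fix $z\in Z$ and define
\[
\F_i=\begin{cases}\{S\ne\emptyset: u_i(S)\ge\theta\}&\text{if }i\in Z,\\ \{S: u_i(S)>\theta\}&\text{if }i\notin Z.\end{cases}
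\]
The chosen allocation is feasible. Every feasible allocation is egalitarian-optimal, has nonempty bundles, and gives more than $\theta$ to all agents outside $Z$. By the choice of $Z$, it gives \emph{exactly} $\theta$ to every agent in $Z$. For such an agent, we may take $v_i$ to be any good whose removal leaves her bundle connected.

For an agent outside $Z$, a set is small exactly when it is worth at most $\theta$. The main assertion now follows from Lemma~\ref{lem:general} with $k=\sigma_n(G)$ if $\sigma_n(G)\ge1$, and from Lemma~\ref{lem:connected} if $\sigma_n(G)=0$. Parts (a) and (b) follow because every agent has utility at least $\theta$.
\end{proof}

\subsection{Growing a Tree and an Allocation Together}\label{sec:grow}

\textbf{Description of the construction:}
Fix a vertex $r$ that $z$ owns in some feasible allocation. We grow a tree from $r$ one vertex at a time, and we fix the owner of each vertex when it is added. Whenever feasibility permits, the new vertex goes to the owner of its parent. When it does not, we learn that the new vertex is indispensable to its owner. One such vertex cuts her bundle into small pieces, and two such vertices give outcome (ii) of Lemma~\ref{lem:general}. It then remains to limit the number of children of a vertex that is the only such vertex of its owner.

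Formally, consider a pair $X=(T,\A)$. Here $T$ is a tree in $G$, rooted at $r$, with vertex set $R$. The set $\A$ is a nonempty set of feasible allocations that agree on the owner of every vertex of $R$ and give $r$ to $z$. A vertex of $R-r$ is a \emph{head} if its owner differs from the owner of its parent. We call $X$ a \emph{state} if the following hold for every agent $i\neq z$ and every $A\in\A$:
\begin{enumerate}
\item[(S1)] If $i$ owns exactly one head $p$, then all components of $A_i-p$ are small for $i$.
\item[(S2)] If $i$ owns at least two heads, then $A_i$ is the union of two sets that are small for $i$.
\end{enumerate}
In case (S1), we call $p$ a \emph{pivot}. The vertices of $R$ owned by $i$ then form a subtree of $T$ whose top vertex is $p$. The pivot is \emph{bare} if this subtree consists of $p$ alone. An agent $i\ne z$ who owns no head owns no vertex of $R$.

A state $X'=(T',\A')$ with vertex set $R'$ \emph{extends} $X$ if $T\subseteq T'$ and $\A'$ consists of \emph{all} allocations in $\A$ that give the vertices of $R'\setminus R$ certain prescribed owners. Extension is transitive. Heads remain heads, so a vertex of $R$ that is a pivot of $X'$ is also a pivot of $X$.

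For $J\subseteq\N$, the state $X$ is \emph{$J$-closed} if $\A$ contains every feasible allocation that arises from a member of $\A$ by handing some vertices outside $R$ to one agent of $J$. Every extension of a $J$-closed state is $J$-closed.

\begin{lemma}\label{lem:step}
Let $X=(T,\A)$ be a $J$-closed state, and let $xy$ be an edge with $x\in R$ and $y\notin R$. If the owner of $x$ belongs to $J$, then $X$ has an extension whose tree is $T+xy$.
\end{lemma}

\begin{proof}
Let $i$ own $x$. If some allocation in $\A$ gives $y$ to $i$, prescribe this owner. No head is created, so (S1) and (S2) are inherited.

Otherwise, prescribe any agent $j$ who owns $y$ in some member of $\A$. Now $y$ is a new head, and only the conditions for $j$ need checking. We may assume that $j\neq z$ and that $j$ had at most one head in $X$. Let $A\in\A$ give $y$ to $j$.

We claim that any component $K$ of $A_j-y$ with $A_j\cap R\subseteq K$ is small for $j$. The set $A_j\setminus K$ is connected, contains $y$, and avoids $R$. If $K$ were large for $j$, then handing $A_j\setminus K$ to $i$ would give a feasible allocation. This allocation would belong to $\A$ and give $y$ to $i$, which is impossible.

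If $j$ had no head, then $A_j\cap R=\emptyset$, and the claim gives (S1). If $j$ had one head $p$, then $A_j\cap R$ is connected, so it lies in one component $K$ of $A_j-y$. By the claim, $K$ is small. The set $A_j\setminus K$ is connected and avoids $p$, so it is small by (S1) for $X$. This gives (S2).
\end{proof}

\subsection{Choosing the Tree}\label{sec:choose}

Lemma~\ref{lem:step} lets us follow any spanning tree, but we do not control which vertices become pivots. We will therefore backtrack. When we get stuck, we find a set $D$ of goods that compete for the parents in a set $C$. We then reserve $C$ for $D$, attach everything outside $D$ first, and return to $D$ afterwards. If the first stage gets stuck too, then $D$ and $C$ grow. To keep $|C|$ below $n$ throughout, we set aside one agent for each vertex of $C$ and keep her out of the first stage. The following definitions describe the subproblems that arise.

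\medskip\noindent\textbf{Tasks:}
A \emph{task} $\tau=(X,W,L,b,J)$ consists of a state $X=(T,\A)$ with vertex set $R$, a \emph{target} $W\subseteq V\setminus R$, a set $L\subseteq R\cup W$ of \emph{live} vertices, a \emph{budget} $b:V\to\mathbb{Z}_{\ge0}$, and a set $J$ of agents. We require that $X$ be $J$-closed and that every allocation in $\A$ give all live vertices to agents in $J$.

A \emph{solution} of $\tau$ is an extension of $X$ with vertex set $R\cup W$ in which every vertex of $W$ has a live parent, and every pivot $p$ of the extension has at most $b(p)$ children in $W$.

\medskip\noindent\textbf{Barriers:}
Let $\emptyset\ne D\subseteq W$, $C\subseteq L$, and $I\subseteq J$. The sets $C$ and $D$ may intersect. An allocation $A$ \emph{confines} agent $i$ if $A_i\cap(L\setminus R)\subseteq C\cup D$. The triple $(D,C,I)$ is a \emph{barrier} of $\tau$ if:
\begin{enumerate}
\item[(B1)] Every live neighbor of a vertex of $D$ lies in $C\cup D$.
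\item[(B2)] Every vertex of $C\cap R$ is a pivot of $X$.
\item[(B3)] We have $|I|\ge|C\setminus R|$, the agents of $I$ own no vertex of $R$, and some $A\in\A$ confines all of them.
\end{enumerate}
The barrier is \emph{strong} if the allocation in (B3) can be chosen to confine, in addition, the owners of all bare pivots in $C$. Since $L\setminus R\subseteq W$, every barrier with $D=W$ is strong.

Let $D^\circ=(D\cap L)\setminus C$. The \emph{demand} of the barrier is the number of components of $D^\circ$ plus $|D\setminus D^\circ|$. Its \emph{excess} is its demand minus $\sum_{v\in C}b(v)$.

The next lemma carries a barrier back to an earlier state. When a bare pivot is taken out of the tree, its owner joins the agents who are set aside.

\begin{lemma}\label{lem:pull}
Let $\tau=(X,W,L,b,J)$ and $\tau'=(X',W\setminus R',L',b',J)$ be tasks, where $X'$ extends $X$ and has vertex set $R'\subseteq R\cup W$. Assume that $L'\subseteq L$ and $L'\setminus R'=L\setminus R'$. Let $(D,C,I')$ be a strong barrier of $\tau'$ that also satisfies \textup{(B1)} with respect to $L$.
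\begin{enumerate}
\item[(a)] If no vertex of $C\cap(R'\setminus R)$ has a child in $X'$, then $\tau$ has a barrier $(D,C,I)$ with the same demand.
\item[(b)] If no vertex of $C$ has a child in $R'\setminus R$, then this barrier is strong.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), the vertices of $C\cap(R'\setminus R)$ are childless pivots of $X'$, so they are bare. Their owners are distinct, belong to $J\setminus I'$, and own no vertex of $R$. Add these agents to $I'$ to obtain $I$. Then $|I|\ge|C\setminus R|$.

Let $A$ witness that $(D,C,I')$ is strong for $\tau'$. Suppose that agent $i$ belongs to $I'$ or owns a bare pivot of $X'$ in $C$. Then $A_i\cap R'\subseteq C$ and $A_i\cap(L\setminus R')\subseteq C\cup D$. Hence $A$ confines $i$ in $\tau$ as well, which proves (B3). Condition (B2) holds because pivots of $X'$ in $R$ are pivots of $X$. The demand is unchanged because $D\cap L=D\cap L'$.

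The hypothesis of (b) implies that of (a). Under it, a bare pivot of $X$ in $C$ is a pivot of $X'$ with no new child, so it is still bare. As shown above, $A$ confines its owner in $\tau$.
\end{proof}

\begin{lemma}\label{lem:dichotomy}
Every task has a solution or a strong barrier of positive excess.
\end{lemma}

\begin{proof}
Suppose not, and let $\tau=(X,W,L,b,J)$, with $X=(T,\A)$, be a counterexample with $|W|$ minimum. Then $W\ne\emptyset$, as otherwise $X$ is a solution.

\medskip\noindent\textbf{Step 1: There is a barrier with $D\neq W$ and nonnegative excess.}
Let $C_0$ be the set of live vertices of $R$ that have a neighbor in $W$. If all of them are pivots with budget zero, then $(W,C_0,\emptyset)$ is a strong barrier of positive excess. So some $x\in C_0$ is not a pivot or has $b(x)>0$. Let $y\in W$ be a neighbor of $x$, and let $X_1$ be the extension along $xy$ given by Lemma~\ref{lem:step}. Let $b_1$ agree with $b$, except that $b_1(x)=\max\{b(x)-1,0\}$.

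Any solution of the task $(X_1,W-y,L,b_1,J)$ would solve $\tau$. Indeed, if $x$ is a pivot of that solution, then it was a pivot of $X$, so $b_1(x)+1=b(x)$. By minimality, this task has a strong barrier of positive excess. Since $y$ has no child in $X_1$, Lemma~\ref{lem:pull}(a) turns it into a barrier of $\tau$. Its set $D$ misses $y$, and its excess drops by at most one.

\medskip
Among all barriers of $\tau$ with $D\ne W$ and nonnegative excess, fix $(D,C,I)$ with $|D|$ maximum. Split the live vertices into
\[
L_\inn=L\cap(C\cup D)\qquad\text{and}\qquad L_\out=L\setminus(C\cup D).
\]

\noindent\textbf{Step 2: The vertices of $W\setminus D$ can be attached using only parents in $L_\out$.}
Let $\A_\out$ consist of the allocations in $\A$ that give no vertex of $L_\out$ to an agent of $I$. This set is nonempty by (B3), so $(T,\A_\out)$ is a state. It is $(J\setminus I)$-closed, since handing vertices to an agent outside $I$ cannot violate the new restriction. Hence
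\[
\tau_\out=\bigl((T,\A_\out),\;W\setminus D,\;L_\out,\;b,\;J\setminus I\bigr)
\]
is a task, and its target is smaller than $W$.

Suppose that $\tau_\out$ has a barrier $(D',C',I')$ of positive excess. We check that $(D\cup D',C\cup C',I\cup I')$ is a barrier of $\tau$. A neighbor of $D'$ in $L$ lies either in $C\cup D$ or in $L_\out$, and in the latter case it lies in $C'\cup D'$. This gives (B1), and (B2) is immediate. For (B3), the sets $I$ and $I'$ are disjoint, so their union is large enough. Take $A\in\A_\out$ that confines $I'$ in $\tau_\out$. It gives the agents of $I$ nothing in $L_\out$, and within $L_\out$ it gives the agents of $I'$ only vertices of $C'\cup D'$. So it confines $I\cup I'$ in $\tau$.

Next we compute the excess. The sets $D$ and $D'$ are disjoint, and $C'$ avoids $C\cup D$. Therefore
\[
\bigl((D\cup D')\cap L\bigr)\setminus(C\cup C')=\bigl((D\cap L)\setminus C\bigr)\;\cup\;\bigl((D'\cap L_\out)\setminus C'\bigr).
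\]
By (B1) for $(D,C,I)$, no edge joins the two sets on the right. Thus the demands add up, and so do the budgets. The union has positive excess. If $D\cup D'=W$, then it is strong, contrary to the choice of $\tau$. Otherwise, it contradicts the maximality of $|D|$.

By the minimality of $|W|$, the task $\tau_\out$ therefore has a solution $X'$, with vertex set $R'=R\cup(W\setminus D)$. We claim that $X'$ extends not only $(T,\A_\out)$ but also $X$. Since $L_\out\subseteq R'$, membership in $\A_\out$ depends only on the owners of the vertices of $R'$. So every allocation in $\A$ with the owners prescribed by $X'$ belongs to $\A_\out$, which proves the claim. In particular, $X'$ is $J$-closed.

\medskip\noindent\textbf{Step 3: Returning to $D$.}
Consider the task $\tau_\inn=(X',D,L_\inn,b,J)$. Its target is smaller than $W$, because $D\neq W$. Any solution of $\tau_\inn$ would solve $\tau$. Indeed, the vertices of $W\setminus D$ have parents in $L_\out$ and those of $D$ have parents in $L_\inn$, so no budget is used twice. Also, a pivot of the final state that lies in $L_\out$ was a pivot of $X'$, so its budget is respected.

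Hence $\tau_\inn$ has a strong barrier $(D'',C'',I'')$ of positive excess. All neighbors of $D''\subseteq D$ in $L$ belong to $L_\inn$, so (B1) holds with respect to $L$. We have $L_\inn\setminus R'=L\cap D=L\setminus R'$. Finally, no vertex of $C''\subseteq L_\inn$ received a child in Step~2. By Lemma~\ref{lem:pull}(b), $\tau$ has a strong barrier of the same positive excess. This is a contradiction.
\end{proof}

\begin{proof}[Proof (of Lemma~\ref{lem:general})]
Let $X$ consist of the one-vertex tree $\{r\}$ and all feasible allocations that give $r$ to $z$. This is an $\N$-closed state. Consider the task $(X,V-r,V,b,\N)$ with $b\equiv k+1$, and let $(D,C,I)$ be any barrier of it.

The root is not a pivot, so $r\notin C$. Also, $z\notin I$, because $z$ owns $r$. Hence $|C|\le|I|<n$. By (B1), each component of $D\setminus C$ is a component of $G-C$, and none of them contains $r$. There are thus at most $k|C|+1$ of them. Since $G$ is connected, some vertex outside $D$ has a neighbor in $D$, and this vertex belongs to $C$. Hence $|D\cap C|\le|C|-1$. The demand is therefore at most $(k+1)|C|$, and the excess is not positive.

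By Lemma~\ref{lem:dichotomy}, the task has a solution. It consists of a spanning tree and a single feasible allocation $A$. Every agent $i\ne z$ owns a head, since $A_i\neq\emptyset$. If she owns at least two, then (S2) gives outcome (ii). Otherwise, $A_i$ is a subtree whose top vertex $p$ is a pivot with at most $k+1$ children. Then $A_i-p$ has at most $k+1$ components, and (S1) gives outcome (i).
\end{proof}

\subsection{Graphs without Small Separators}\label{sec:connected}

When $\sigma_n(G)=0$, outcome (ii) of Lemma~\ref{lem:general} is too weak for exact EQ1. For this case, we adapt the cascade argument of \citet{G76}, as presented by \citet{HT16}, from prescribed sizes to threshold systems.

\begin{proof}[Proof (of Lemma~\ref{lem:connected})]
We define a \emph{scan} of a feasible allocation $A$. During a scan, each agent $i$ has a \emph{reservoir} $Q_i\subseteq A_i$ and at most one \emph{gate}. At step $0$, we have $Q_z=A_z$, all other reservoirs are empty, and there are no gates. Each later step picks a vertex $y$ that is adjacent to a reservoir, lies in no reservoir, and is not a gate. Let $i\neq z$ be its owner.
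\begin{itemize}
\item If $i$ has no gate, then $Q_i$ is chosen to be either a component of $A_i-y$ or the empty set.
\item If $i$ has a gate, then $Q_i$ becomes the component of $A_i-y$ that contains this gate.
\end{itemize}
In both cases, $y$ becomes the gate of $i$. In the second case, the old reservoir and the old gate form a connected set that avoids $y$, so they lie in the new reservoir. Thus reservoirs only grow, and no vertex is picked twice. A scan may stop at any time.

The \emph{signature} of a scan is $(q_0,\dots,q_t)$, where $q_0=|A_z|$ and $q_s$ is the size of the reservoir created in step $s$. Choose a feasible allocation $A$ and a scan of it with the lexicographically largest signature, where a sequence is larger than its proper prefixes.

This scan cannot be continued. So if $Q$ is the union of the final reservoirs, then every neighbor of $Q$ outside $Q$ is a gate. There are fewer than $n$ gates, so deleting them leaves a connected graph. As $Q\neq\emptyset$, every vertex is a gate or belongs to $Q$. Consequently, every agent $i\ne z$ has a gate $g$, and $A_i-g=Q_i$ is connected.

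It remains to show that $Q_i$ is small for $i$. Suppose that it is large. Let $s\ge0$ be the first step after which $g$ is adjacent to a reservoir, and note that $g$ is picked later than step $s$. This reservoir $P$ is created in step $s$. Let $j$ be its owner. The only possible neighbor of $P$ in $A_j\setminus P$ is the vertex picked in step $s$, so $j\neq i$. Hand $g$ to $j$. The resulting allocation $A'$ is feasible.

If $s=0$, then $|A'_z|>|A_z|$, contrary to our choice. Otherwise, scan $A'$ by picking the same vertices in steps $1,\dots,s$. The reservoirs created before step $s$ neither contain $g$ nor are adjacent to it, so they can be kept unchanged. In step $s$, we may take the component that contains $P$, and this component now also contains $g$. The new signature is larger, which is again a contradiction.
\end{proof}

\begin{remark}
Let $m_1,\dots,m_n$ be positive integers with sum $m$, and put $u_i(S)=|S|/m_i$. Theorem~\ref{thm:main} gives a number $\theta\in(0,1]$ and a partition into connected parts with
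\[
\theta m_i\le|A_i|\le(\sigma_n(G)+1)\,\theta m_i+1\qquad\text{for all }i,
\]
where $\theta=\min_i|A_i|/m_i$. Suppose that $\sigma_n(G)=0$. If $\theta<1$, then $|A_i|\le m_i$ for all $i$, with at least one strict inequality, which is impossible. So $|A_i|=m_i$ for all $i$. This is the Gy\H{o}ri--Lov\'asz theorem without prescribed roots.
\end{remark}

\section{Structured Graphs}

The lower bound in Corollary~\ref{cor:main} is attained on every tree with at least three vertices. The case $\Delta=2$ of the next result recovers the existence of an egalitarian-optimal EQ1 allocation of a path~\citep{MSVV21}.

\begin{theorem}\label{thm:trees}
Let $G$ be a tree of maximum degree $\Delta\ge2$. Then the main assertion of Theorem~\ref{thm:main} holds with $\Delta-1$ sets in place of $\sigma_n(G)+1$. Hence $\rho_n(G)=\sigma_n(G)=\Delta-1$ for all $n\ge2$.
\end{theorem}

\begin{proof}
Assume $m\ge n$, and use the threshold system of Section~\ref{sec:thresholds}. Starting from the initial state in the proof of Lemma~\ref{lem:general}, apply Lemma~\ref{lem:step} until the tree is all of $G$. Each bundle is a subtree, so each agent $i\ne z$ owns exactly one head. It has at most $\Delta-1$ children, and (S1) proves the first claim. Thus $\rho_n(G)\le\Delta-1$. Deleting a vertex of degree $\Delta$ shows that $\sigma_n(G)\ge\Delta-1$, and Theorem~\ref{thm:lower} completes the proof.
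\end{proof}

On other familiar classes, the guarantee follows by counting components.

\begin{corollary}
For monotone subadditive valuations, an egalitarian-optimal $\alpha$-EQ1 allocation exists in each of the following cases:
\begin{enumerate}
\item[(a)] $G$ is connected and has no induced $K_{1,t}$, where $t\ge3$, and $\alpha=1/(t-1)$.
\item[(b)] $G$ is planar and $3$-connected, and $\alpha=1$ for $n\le3$, $\alpha=1/2$ for $n\le6$, or $\alpha=1/3$ for arbitrary $n$.
\end{enumerate}
\end{corollary}

\begin{proof}
In (a), each vertex deletion adds at most $t-2$ components, so $\sigma(G)\le t-2$. In (b), suppose that $c=c(G-S)\ge2$. Contracting the components of $G-S$ and deleting the edges within $S$ gives a simple bipartite planar graph with at least $3c$ edges. Hence $3c\le2(c+|S|)-4$, that is, $c\le2|S|-4$. It follows that $\sigma_3(G)=0$, $\sigma_6(G)\le1$, and $\sigma(G)\le2$. Now apply Theorem~\ref{thm:main}.
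\end{proof}

Line graphs have no induced $K_{1,3}$. So the \emph{edges} of any connected network can be divided into connected territories in a way that is egalitarian-optimal and $\frac12$-EQ1, for any number of agents with monotone subadditive valuations.

\section{Algorithmic Results for Approximate EQ1 Allocations}

The proof of Theorem~\ref{thm:main} does not give an efficient algorithm. Indeed, maximizing egalitarian welfare is NP-hard even for two agents with identical additive valuations on a complete graph, as it includes \textsc{Partition}. We now drop the welfare requirement and allow the guarantee to depend on separators of all sizes. Valuations are integer-valued and given by value oracles, and $U\ge2$ is an upper bound on all values.

\begin{theorem}\label{thm:algo}
Given a connected graph $G$, integer-valued monotone subadditive valuations, and a rational $\varepsilon\in(0,1]$, an $\alpha$-EQ1 allocation with $1/\alpha=(1+\varepsilon)(\sigma(G)+1)$ can be computed in time polynomial in $n$, $m$, $\log U$, and $1/\varepsilon$.
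\end{theorem}

We use the polynomial-time algorithm of \citet{FR94}. It finds a spanning tree $T$, of maximum degree $\Delta$ say, and a set $S$ with the following properties. The set $S$ contains all vertices of degree $\Delta$ in $T$, its other vertices have degree $\Delta-1$ in $T$, and no edge of $G$ joins different components of $T-S$. We then move the boundaries between bundles down the tree, in the spirit of the shifting algorithm of \citet{PS81}.

\medskip\noindent\textbf{Description of the algorithm:}
We may assume that $2\le n<m$, since the other cases are trivial. Start with any partition of $T$ into $n$ nonempty subtrees. At the start of each \emph{phase}, let $\theta$ be the current egalitarian welfare and put $\lambda=(1+\varepsilon)\theta$. As long as some agent $z$ has utility at most $\lambda$, perform the following \emph{round}.
\begin{enumerate}
\item Root $T$ at a vertex of $A_z$. For $i\ne z$, let $p_i$ denote the current top vertex of $A_i$.
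\item While some $i\neq z$ values a component $K$ of the forest $T[A_i-p_i]$ above $\lambda$, let her keep only $K$, and hand $A_i\setminus K$ to the owner of the parent of $p_i$.
\item If $z$ still has utility at most $\lambda$, return the current allocation.
\end{enumerate}
When all utilities exceed $\lambda$, begin a new phase.

\begin{proof}[Proof (of Theorem~\ref{thm:algo})]
All bundles remain nonempty subtrees of $T$. Each transfer moves one top vertex down and leaves the others in place, so a round has at most $nm$ transfers. An agent who gives goods away retains more than $\lambda$. Hence, within a phase, all utilities stay at least $\theta$, and a utility above $\lambda$ stays above $\lambda$. A phase therefore has at most $n$ rounds. Each completed phase raises the egalitarian welfare to an integer greater than $(1+\varepsilon)\theta$, so there are $O(\varepsilon^{-1}\log U)$ phases.

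On termination, $u_z(A_z)\le\lambda$. For $i\ne z$, the forest $T[A_i-p_i]$ has at most $\Delta-1$ components, each worth at most $\lambda$ to $i$. By subadditivity, the returned allocation has ratio at most $(1+\varepsilon)(\Delta-1)$.

It remains to show that $\Delta-1\le\sigma(G)+1$. This is clear for $\Delta=2$, so let $\Delta\ge3$. If $e\le|S|-1$ edges of $T$ lie within $S$, then
\[
c(G-S)=c(T-S)=\sum_{v\in S}\deg_T(v)-|S|-e+1\ge(\Delta-3)|S|+3.
\]
Hence $\sigma(G)\ge\Delta-2$, as required.
\end{proof}

\section{Concluding Remarks}

For monotone subadditive valuations, separators with fewer than $n$ vertices determine to within one the equitability ratio that a graph guarantees to at most $n$ agents. The upper bound is compatible with maximum egalitarian welfare on every connected graph.

We have not determined the ratio exactly. The additive one is needed when $\sigma_n(G)=0$, and it cannot be reduced when $\sigma_n(G)=1$ (Remark~\ref{rem:net}). We do not know whether $\rho_n(G)=\sigma_n(G)$ whenever $\sigma_n(G)\ge2$. For exact EQ1, our results settle all graphs with $\sigma_n(G)\neq1$, while the case $\sigma_n(G)=1$ contains both positive and negative instances. Two algorithmic questions also remain. Can the ratio $\sigma_n(G)+1$ be achieved in polynomial time? In particular, can the algorithm of \citet{HJKM26} be extended to find EQ1 allocations of $n$-connected graphs when valuations differ?

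\end{document}
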